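\documentclass[11pt,letterpaper]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{problem}{Problem}
\newtheorem{example}{Example}[section]

\newcommand{\eps}{\epsilon}
\newcommand{\err}{\mathit{err}}
\newcommand{\lab}{\mathit{label}}
\newcommand{\dev}{\mathit{dev}}
\newcommand{\sgn}{\operatorname{sgn}}
\newcommand{\E}{\mathbf{E}}
\newcommand{\ind}[1]{\mathbf{1}[#1]}
\newcommand{\head}[1]{\vspace{2mm}\noindent{\bf #1}}

\title{Ranking Bipartite Tournaments with Relative Approximations}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A bipartite tournament is a complete bipartite graph in which every edge has a direction. The feedback arc set problem asks for an ordering of its vertices with the fewest backward arcs. Equivalently, it asks for the fewest flips that turn a binary matrix into a staircase, up to permutations of rows and columns. The problem is NP-hard. Ordinary tournaments have had a polynomial-time approximation scheme since 2007, whereas the best ratio known to us for the bipartite case is 4. We give a deterministic polynomial-time $(1+\eps)$-approximation for every fixed $\eps>0$. The algorithm is a local search driven by relative-comparison coresets, an idea that Tao developed for monotone classification. As a by-product, we obtain a $(2+\eps)$-approximation for threshold editing.
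\end{abstract}

\section{Introduction}

In monotone classification, the coordinates of the points are given. This article considers a two-dimensional task where the coordinates must be chosen along with the classifier. The task coincides with a classical ordering problem, whose approximability we determine. After stating the problem and describing where it arises, we review earlier work, summarize our results, and describe the algorithm.

\subsection{Problem Definitions}

\noindent{\bf Math Conventions.} We write $[n]$ for $\{1,\dots,n\}$ and $\ind{\cdot}$ for the indicator of a condition. Logarithms have base 2.

\head{Layouts.} The input consists of disjoint nonempty sets $R$ of \emph{rows} and $C$ of \emph{columns}, with a value $\lab(r,c)\in\{-1,1\}$ for every $(r,c)\in R\times C$. Rows and columns are both called \emph{vertices}. Set $n=|C|$ and $N=|R|+|C|$.

A \emph{layout} is a map $x:R\cup C\to\mathbb{R}$ under which no row shares a position with a column. It \emph{predicts} the label $\sgn(x(r)-x(c))$ for the pair $(r,c)$. Its \emph{error} is
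\[
  \err(x)=\sum_{(r,c)\in R\times C}\ind{\sgn(x(r)-x(c))\ne\lab(r,c)}.
\]
For $T\subseteq C$, let $\err_T(x)$ be the same sum restricted to $R\times T$. Denote by $k^*$ the smallest error of any layout.

\begin{center}\fbox{\begin{minipage}{0.93\linewidth}
\begin{problem}\label{prob}
{\em (\textsc{Feedback Arc Set in Bipartite Tournaments})} Given $\eps\in(0,1]$, find a layout with error at most $(1+\eps)k^*$.
\end{problem}
\end{minipage}}\end{center}

To see the reason for the name, draw an arc from $c$ to $r$ if $\lab(r,c)=1$, and from $r$ to $c$ otherwise. A prediction is wrong exactly when its arc points leftward. Hence $k^*$ is the least number of arcs whose removal destroys all directed cycles. A \emph{polynomial-time approximation scheme} (PTAS) solves Problem~\ref{prob} in polynomial time for each fixed $\eps$.

\begin{example}
Take two rows and two columns, with $\lab(r_i,c_j)=1$ if and only if $i=j$. The arcs form the cycle $c_1\to r_1\to c_2\to r_2\to c_1$, so every layout errs. The left-to-right order $c_1,r_1,c_2,r_2$ errs only on $(r_2,c_1)$. Thus $k^*=1$.
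\end{example}

There are two other useful views. First, the pairs predicted to be 1 form a \emph{chain graph}, that is, a bipartite graph in which the neighborhoods of the rows are nested. Every chain graph arises this way, so the problem is also known as \emph{bipartite chain editing}. Second, once an order of the rows and an order of the columns are fixed, what remains is to fit a monotone classifier to a labeled grid. That step is easy. The difficulty lies in finding the two orders.

\subsection{Practical Motivations}

Let the rows be students and the columns be questions, with label 1 recording a correct answer. A layout puts abilities and difficulties on one scale, and predicts that each student solves exactly the questions below his or her level. This is Guttman's scaling model \cite{g44}, and $k^*$ counts the answers that the best scale fails to explain. The same model serves to rank two groups whose members compete only across groups \cite{sb21}. With sites as rows and species as columns, $k^*$ measures how far an ecological data set is from being nested \cite{mt07}.

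These models are most interesting when they fit well, so that $k^*$ is much smaller than the matrix. An additive guarantee proportional to the size of the matrix then says little, and a relative guarantee is needed.

\subsection{Related Work}

\noindent{\bf General Graphs and Tournaments.} In arbitrary digraphs, feedback arc set has no constant-factor approximation under the Unique Games Conjecture \cite{gmr08}. Additive error $\eps N^2$ is attainable in polynomial time \cite{fk99}. For tournaments, Ailon, Charikar, and Newman \cite{acn08} gave constant ratios, and Kenyon-Mathieu and Schudy \cite{ks07} then gave a PTAS. Karpinski and Schudy \cite{ks11} extended the PTAS to ranking constraints of higher arity.

These two schemes require a constraint on every pair (or tuple) of vertices, which ensures that moving a vertex far changes many predictions. A bipartite tournament lacks this property. A row can pass any number of other rows without changing a prediction, and the proportion of rows to columns can vary without bound along an ordering.

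\head{Bipartite Tournaments.} Guo, H\"uffner, and Moser \cite{ghm07} proved that computing $k^*$ is NP-hard. Gupta \cite{g08} proposed a 4-approximation. Van Zuylen \cite{z11} showed it to be incorrect and gave a different 4-approximation, based on linear programming. To our knowledge, no better ratio has been obtained, and the existence of a PTAS has remained open. Exact parameterized algorithms for this problem and for related editing problems appear in \cite{dgh10,ddls22}.

\head{Relative-Comparison Coresets.} Tao \cite{t25} studied how many labels must be probed to find a $(1+\eps)$-approximate monotone classifier. A small sample cannot estimate every classifier's error to relative precision. His solution is a weighted sample whose estimates are accurate after subtracting an offset $\Delta$ shared by all classifiers. The offset is never computed, because it cancels whenever two classifiers are compared. (Coresets with offsets also occur in \cite{fss20}, and estimates of error differences are used for ranking in \cite{abe14}.) We use this idea to save running time instead of probes: our coresets are small enough to be guessed.

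\subsection{Our Results}

Our main result is a deterministic PTAS for Problem~\ref{prob} (Theorem~\ref{thm:main}). Its running time cannot be made polynomial in both $N$ and $1/\eps$ unless $\mathrm{P}=\mathrm{NP}$, because any $\eps<1/N^2$ forces an optimal answer. The exponent of $N$ in our bound grows rapidly with $1/\eps$, so the result settles approximability without providing a practical method.

The PTAS also yields a $(2+\eps)$-approximation for editing an arbitrary graph into a threshold graph (Corollary~\ref{cor:threshold}), a problem shown to be NP-hard in \cite{ddls22}. Table~\ref{tab} compares the guarantees for Problem~\ref{prob}.

\begin{table}[h]
\centering
\begin{tabular}{c|c|c}
{\bf error} & {\bf time} & {\bf source}\\ \hline\hline
$k^*$ & NP-hard & \cite{ghm07}\\
$k^*+\eps N^2$ & polynomial for fixed $\eps$ & \cite{fk99}\\
$4k^*$ & polynomial & \cite{z11}\\ \hline
$(1+\eps)k^*$ & polynomial for fixed $\eps$ & Theorem~\ref{thm:main}
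\end{tabular}
\caption{Previous and new guarantees for Problem~\ref{prob}}\label{tab}
\end{table}

\subsection{Overview of Our Algorithm}

\noindent{\bf Normal Layouts.} Let $H=\{\frac12,\frac32,\dots,n+\frac12\}$. A \emph{row placement} is a map $z:R\to H$, and a \emph{column placement} is a map $y:C\to[n]$. Together they form a layout $(z,y)$, which is \emph{normal} if $y$ is a bijection. Any layout can be \emph{normalized} without changing its predictions. To do so, replace the column positions by their ranks, breaking ties arbitrarily, and put each row at $\frac12$ plus the number of columns to its left.

\head{Local Search with Guessed Coresets.} The algorithm maintains a normal layout $x$. Imagine that $x$ could be improved by moving $s$ rows and $\tau$ columns at once. Both numbers may be large, so such moves cannot be enumerated. We guess only a sequence $Z\in(C\times[n])^m$, where $m$ depends on $\eps$ alone. An entry $(c,p)$ of $Z$ says that column $c$ moves to position $p$, and carries weight $\tau/m$.

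Let $\err_r(t)$ be the number of wrong predictions in row $r$ if it is put at $t\in H$ and the columns stay as in $x$. Moving a column $c$ to $p$ changes this number by $\lab(r,c)\,(\ind{x(c)<t}-\ind{p<t})$. We therefore score a row placement $z$ by
\begin{equation}\label{eq:F}
 F(z)=\sum_{r\in R}F_r(z(r)),\qquad
 F_r(t)=\err_r(t)+\frac{\tau}{m}\sum_{(c,p)\in Z}\lab(r,c)\big(\ind{x(c)<t}-\ind{p<t}\big).
\end{equation}
Call $z$ \emph{$s$-close} if it differs from $x$ on at most $s$ rows. Our algorithm, \texttt{CLS} (coreset local search), is the following.

\begin{tabbing}
\hspace{4mm}\=\hspace{6mm}\=\hspace{6mm}\=\kill
\>{\bf algorithm \texttt{CLS}}$(m)$\\
\>1.\>$x=$ an arbitrary normal layout\\
\>2.\>{\bf for} all $s\in\{0,\dots,|R|\}$, $\tau\in\{0,\dots,n\}$, and $Z\in(C\times[n])^m$ {\bf do}\\
\>3.\>\>$\hat z=$ an $s$-close row placement minimizing $F$\\
\>4.\>\>$\hat y=$ a column placement minimizing $\err(\hat z,\hat y)$\\
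\>5.\>\>{\bf if} $\err(\hat z,\hat y)<\err(x)$ {\bf then} set $x$ to the normalized $(\hat z,\hat y)$ and restart Line 2\\
\>6.\>{\bf return} $x$
\end{tabbing}

For Line 3, compute the gain $F_r(x(r))-\min_tF_r(t)$ of each row, and send the $s$ rows of largest gain to their best positions. For Line 4, optimize each column separately. Since the error is an integer, there are at most $N^2$ restarts. The total time is thus $N^{O(m)}$.

\head{Plan of the Analysis.} Section~\ref{sec:coreset} shows that for every move, some guess makes $F$ reliable for comparing row placements. Consequently, when \texttt{CLS} stops, moving a set $S$ of rows and a set $T$ of columns gains at most a small multiple of $|S||T|+\err_T(x)$. Sections~\ref{sec:decomp} and~\ref{sec:ratio} split the passage from $x$ to an optimal layout into moves that hardly interact and whose products $|S||T|$ sum to $O_\eps(\err(x))$. Adding up the gains proves that $x$ is nearly optimal.

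Several ingredients have precedents. Enumerating a small sample is standard for dense problems \cite{akk99}. Splitting a change of ranking into single-vertex effects and corrections for crossing pairs follows \cite{ks07}. Analyzing local search by partitioning an interaction graph is familiar from geometric optimization \cite{ch12,mr10}. Our main additions are a coreset whose size does not depend on the number of rows, and a partition that tolerates arbitrary imbalance between rows and columns.

\section{Relative-Comparison Coresets for a Move}\label{sec:coreset}

The purpose of this section is to prove the theorem below and to derive its consequence for \texttt{CLS}.

\begin{theorem}\label{thm:coreset}
Let $x$ be a normal layout, let $T\subseteq C$, and let $y$ be a column placement that agrees with $x$ outside $T$. Fix integers $s\ge0$ and $m\ge1$, and set $\tau=|T|$. There exist $Z\in(C\times[n])^m$ and $\Delta\in\mathbb{R}$ such that every $s$-close row placement $z$ satisfies
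\begin{equation}\label{eq:coreset}
 \big|F(z)-\Delta-\err(z,y)\big|\le\frac{128}{\sqrt m}\big(s|T|+\err_T(x)\big).
\end{equation}
\end{theorem}

Two obstacles arise when $|R|$ is much larger than $s$. First, all $|R|$ rows contribute sampling errors to $F$, while \eqref{eq:coreset} pays for only $s$ of them. The unknown offset $\Delta$ absorbs the rest. Second, a sample of constant size can badly misjudge some rows, and $z$ may move precisely those rows. We charge this effect to the errors that $x$ already makes.

\subsection{Construction of the Coreset}

If $T=\emptyset$, then $F(z)=\err(z,y)$ for any $Z$, and we take $\Delta=0$. Otherwise, draw $c_1,\dots,c_m$ independently and uniformly from $T$, and let $Z$ consist of the pairs $(c_i,y(c_i))$. For a function $g:T\to\mathbb{R}$, define its sampling error as
\[
 D(g)=\frac{|T|}{m}\sum_{i=1}^m g(c_i)-\sum_{c\in T}g(c).
\]
Note that $D$ is linear. For $a,b\in H$, let $q_{a,b}(c)=\ind{x(c)<a\text{ and }y(c)<b}$. We call these functions \emph{quadrants}. Choosing $a$ or $b$ to be $n+\frac12$ makes the corresponding condition vacuous. For $\xi:T\to\mathbb{R}$, set
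\[
 \dev(\xi)=\max_{a,b\in H}|D(\xi\cdot q_{a,b})|.
\]
The next lemma is proved by standard means in Appendix~\ref{app}.

\begin{lemma}\label{lem:max}
For every fixed $\xi$, we have $\E[\dev(\xi)^2]\le\frac{64|T|}{m}\sum_{c\in T}\xi(c)^2$.
\end{lemma}

Let $f_r(t)$ be the number of wrong predictions in row $r$ when it is put at $t$ and the columns are placed by $y$. Then $\err(z,y)=\sum_r f_r(z(r))$. Writing $\phi_t(c)=\ind{x(c)<t}-\ind{y(c)<t}$, we have $f_r(t)=\err_r(t)+\sum_{c\in T}\lab(r,c)\phi_t(c)$. Comparison with \eqref{eq:F} gives
\begin{equation}\label{eq:rowdiff}
 F_r(t)-f_r(t)=D\big(\lab(r,\cdot)\,\phi_t\big).
\end{equation}

Now split each label into the current prediction and a correction:
\begin{equation}\label{eq:split}
 \lab(r,c)=\sgn(x(r)-x(c))+2\xi_r(c).
\end{equation}
This defines $\xi_r$. The value $|\xi_r(c)|$ is 1 if $x$ errs on $(r,c)$ and 0 otherwise, so
\begin{equation}\label{eq:xi}
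 \sum_{r\in R}\sum_{c\in T}\xi_r(c)^2=\err_T(x).
\end{equation}
With $a=x(r)$, the first term of \eqref{eq:split} contributes
\[
 \sgn(a-x(c))\,\phi_t(c)=2\cdot\ind{x(c)<\min(a,t)}-2q_{a,t}(c)-\ind{x(c)<t}+\ind{y(c)<t}.
\]
This is a combination of quadrants whose coefficients have absolute sum 6. The second term contributes $2\xi_r\phi_t$, where $\phi_t$ is a difference of two quadrants. Hence \eqref{eq:rowdiff} yields, for all $r$ and $t$,
\begin{equation}\label{eq:rowbound}
 |F_r(t)-f_r(t)|\le 6\,\dev(1)+4\,\dev(\xi_r),
\end{equation}
where $1$ is the constant function.

We choose the offset
\[
 \Delta=\sum_{r\in R}\big(F_r(x(r))-f_r(x(r))\big).
\]
It depends on $T$ and $y$, which the algorithm does not know, but it does not depend on $z$. In $F(z)-\Delta-\err(z,y)$, every row with $z(r)=x(r)$ contributes zero. Every other row contributes at most twice the bound in \eqref{eq:rowbound} in absolute value. By the Cauchy--Schwarz inequality, all $s$-close $z$ satisfy
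\[
 \big|F(z)-\Delta-\err(z,y)\big|\le 12s\cdot\dev(1)+8\Big(s\sum_{r\in R}\dev(\xi_r)^2\Big)^{1/2}.
\]
The right side is independent of $z$. By Lemma~\ref{lem:max}, \eqref{eq:xi}, and Jensen's inequality, its expectation is at most
\[
 \frac{96\,s|T|+64\sqrt{s|T|\cdot\err_T(x)}}{\sqrt m}\le\frac{128\,s|T|+32\,\err_T(x)}{\sqrt m}.
\]
Some outcome of the sample does no worse than the expectation, and Theorem~\ref{thm:coreset} follows.

\subsection{The Guarantee at Termination}

\begin{corollary}\label{cor:local}
Suppose that \texttt{CLS}$(m)$ returns $x$. Let $z$ be a row placement that agrees with $x$ outside $S\subseteq R$, and let $y$ be a column placement that agrees with $x$ outside $T\subseteq C$. Then
\[
 \err(x)-\err(z,y)\le\frac{256}{\sqrt m}\big(|S||T|+\err_T(x)\big).
\]
\end{corollary}

\begin{proof}
Apply Theorem~\ref{thm:coreset} with $s=|S|$, and let $\beta$ be the right side of \eqref{eq:coreset}. The final pass through Line 2 tried the resulting triple $(s,\tau,Z)$ and found no improvement. The placements $\hat z$ and $\hat y$ computed for that triple thus satisfy
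\[
 \err(x)\le\err(\hat z,\hat y)\le\err(\hat z,y)\le F(\hat z)-\Delta+\beta\le F(z)-\Delta+\beta\le\err(z,y)+2\beta.\qedhere
\]
\end{proof}

\section{Decomposing a System of Intervals}\label{sec:decomp}

An \emph{interval system} assigns a bounded closed interval $I_v$ to every vertex $v$, in such a way that no row endpoint coincides with a column endpoint. Each interval has two endpoints, which are counted separately even when they are equal. A row and a column \emph{cross} if each of their intervals contains exactly one endpoint of the other.

The \emph{load} $\ell(r)$ of a row is the number of column endpoints in $I_r$. The load $\ell(c)$ of a column is the number of row endpoints in $I_c$. Write $\Lambda(W)=\sum_{v\in W}\ell(v)$ and $\Lambda=\Lambda(R\cup C)$. A vertex $v$ crosses at most $\ell(v)$ others, so there are at most $\Lambda/2$ crossing pairs.

For a partition of a vertex set into parts $V_1,V_2,\dots$, define its \emph{area} as $\sum_i|V_i\cap R|\cdot|V_i\cap C|$. Define its \emph{cut} as the number of crossing pairs within the set whose two members lie in different parts. We will prove:

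\begin{theorem}\label{thm:decomp}
For every $\delta\in(0,1]$, there is an explicit $K(\delta)\ge1$ with $K(\delta)=(2/\delta)^{O(1/\delta)}$ such that every interval system has a partition of $R\cup C$ with cut at most $\delta\Lambda$ and area at most $K(\delta)\Lambda$.
\end{theorem}

The partition is used only in the analysis. \texttt{CLS} never computes it.

\subsection{Warm Up: Comparable Loads}

We first treat sets in which the rows have similar loads and so do the columns. The row loads may still be far from the column loads.

\begin{lemma}\label{lem:uniform}
Let $W$ be a set of vertices with positive loads. Suppose that the loads of any two rows in $W$ are within a factor $Q$ of each other, and likewise for columns. For every integer $g\ge1$, the set $W$ has a partition with cut at most $2Q\Lambda(W)/g$ and area at most $gQ\Lambda(W)$.
\end{lemma}

\begin{proof}
If $W$ has no rows or no columns, a single part suffices. Otherwise, let $A$ be the largest column load and $B$ the largest row load in $W$. Scan $W$ in ascending order of left endpoints. Close the current part as soon as it holds $gA$ rows or $gB$ columns. Any leftover vertices form the last part.

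Every part has at most $gB$ columns, and every row has load at least $B/Q$. The area is therefore at most $gB\cdot|W\cap R|\le gQ\Lambda(W)$.

Every column has load at least $A/Q$, so a closed part has total load at least $gAB/Q$, whichever rule closed it. Hence there are at most $Q\Lambda(W)/(gAB)$ boundaries between consecutive parts. It remains to show that each boundary separates at most $2AB$ crossing pairs.

Consider the crossing pairs $(r,c)$ with $r$ scanned before the boundary and $c$ after it. Among all rows scanned before the boundary, let $r_0$ have the largest right endpoint. The left endpoint of $I_c$ lies to the right of that of $I_{r_0}$, by the scan order. It does not exceed the right endpoint of $I_{r_0}$, because $I_c$ meets $I_r$. So it belongs to $I_{r_0}$, which leaves at most $B$ choices for $c$. Each choice crosses at most $A$ rows, giving at most $AB$ pairs. The pairs whose column is scanned first are bounded symmetrically.
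\end{proof}

\subsection{Most Crossings Are Balanced}

To apply Lemma~\ref{lem:uniform}, we must decide for each row what load the columns accompanying it should have. We show that this load can be read off from the number of similar rows nearby. Vertices of load zero cross nothing and are ignored in this subsection.

Number the column endpoints $0,1,2,\dots$ from left to right, breaking ties arbitrarily. The endpoints inside a row interval $I_r$ receive $\ell(r)$ consecutive numbers. Let $i$ be the first of them. Let $\lambda(r)$ be the power of two with $\ell(r)\le\lambda(r)<2\ell(r)$, and set $j=\lfloor i/\lambda(r)\rfloor$.

Rows with the same pair $(\lambda,j)$ form a \emph{group}. The \emph{window} of the group consists of the column endpoints with numbers in $[j\lambda,(j+2)\lambda)$. Let $\nu(r)$ be the size of the group of $r$. Define $\lambda(c)$, groups, windows, and $\nu(c)$ for columns in the same way, by numbering the row endpoints. The construction has three properties:
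\begin{itemize}
\item {\bf P1:} If $v$ crosses $u$, then the window of $u$'s group contains an endpoint of $I_v$.
\item {\bf P2:} A window with parameter $\lambda$ holds at most $2\lambda$ endpoints. For each $\lambda$, an endpoint lies in at most two such windows.
\item {\bf P3:} $\sum_v\lambda(v)\le2\Lambda$.
\end{itemize}

For crossing vertices $u$ and $v$, put $\rho(u,v)=\lambda(v)/\nu(u)$. Given $M\ge2$, call the pair \emph{balanced} if both $\rho(u,v)$ and $\rho(v,u)$ lie in $[1/M,M]$.

\begin{lemma}\label{lem:balanced}
At most $\frac{16\log M+28}{M}\Lambda$ crossing pairs are not balanced.
\end{lemma}

\begin{proof}
We count the unbalanced pairs in two cases.

\head{Case 1: one ratio is below $1/M$.} Name the vertices so that $\rho(u,v)<1/M$. Fix the group of $u$, with parameter $\lambda$ and size $\nu$. By {\bf P1} and {\bf P2}, there are at most $2\lambda$ choices of $v$. Each qualifying $v$ crosses at most $\lambda(v)<\nu/M$ vertices. The group thus accounts for at most $2\lambda\nu/M$ pairs. Over all groups, the products $\lambda\nu$ sum to $\sum_u\lambda(u)$. By {\bf P3}, this case has at most $4\Lambda/M$ pairs.

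\head{Case 2: both ratios are at least $1/M$, and one exceeds $M$.} Name the vertices so that $\rho(u,v)\ge\max\{M,\rho(v,u)\}$. Fix $v$ and the value $\lambda=\lambda(u)$. This fixes $\theta=\rho(v,u)=\lambda/\nu(v)\ge1/M$. By {\bf P1} and {\bf P2}, the group of $u$ is one of at most four. A qualifying group has size
\[
 \nu(u)=\frac{\lambda(v)}{\rho(u,v)}\le\frac{\lambda(v)}{\max\{M,\theta\}}.
\]
As $\lambda$ ranges over the powers of two, $\theta$ ranges over a geometric progression of ratio 2. At most $2\log M+1$ of its terms lie in $[1/M,M]$, and the reciprocals of the terms above $M$ sum to at most $2/M$. So $v$ accounts for at most $4\lambda(v)(2\log M+3)/M$ pairs. By {\bf P3}, this case has at most $(16\log M+24)\Lambda/M$ pairs.
\end{proof}

\subsection{Arbitrary Loads}

We can now prove Theorem~\ref{thm:decomp}. Let $M\ge2$ be the least integer with $(16\log M+28)/M\le\delta/3$, so that $M=O(\frac1\delta\log\frac2\delta)$. Put each vertex of load zero in a part of its own. Map the other vertices into the plane by
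\[
 r\mapsto(\log\nu(r),\,\log\lambda(r)),\qquad c\mapsto(\log\lambda(c),\,\log\nu(c)).
\]
The two images of a balanced pair differ by at most $\log M$ in each coordinate.

Following the shifting technique of \cite{hm85}, overlay a grid of squares with side $(3/\delta)\log M$, translated uniformly at random. A balanced pair is separated with probability at most $2\delta/3$. There are at most $\Lambda/2$ crossing pairs, so some translation separates at most $\delta\Lambda/3$ balanced pairs. Fix that translation. By Lemma~\ref{lem:balanced}, the grid separates at most $2\delta\Lambda/3$ crossing pairs in all.

Let $W$ be the set of vertices mapped into one square. The $\lambda$-values of its rows are within a factor $M^{3/\delta}$ of each other, and so are those of its columns. Hence Lemma~\ref{lem:uniform} applies with $Q=2M^{3/\delta}$. Use it in every square with $g=\lceil6Q/\delta\rceil$. This adds at most $\delta\Lambda/3$ to the cut, and the total area is at most $gQ\Lambda$. Theorem~\ref{thm:decomp} therefore holds with $K(\delta)=gQ=(2/\delta)^{O(1/\delta)}$.

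\section{The Approximation Ratio}\label{sec:ratio}

We now combine the preceding sections into our main result.

\begin{theorem}\label{thm:main}
For every $\eps\in(0,1]$, there is an explicit $m=(2/\eps)^{O(1/\eps)}$ such that \texttt{CLS}$(m)$ returns a layout with error at most $(1+\eps)k^*$. Thus, feedback arc set in bipartite tournaments has a deterministic PTAS, with running time $N^{O(m)}$.
\end{theorem}

\subsection{From Two Layouts to an Interval System}

Let $x$ be the output of \texttt{CLS}, and let $x^*$ be a normal layout of error $k^*$. Give each vertex $v$ the interval $I_v$ with endpoints $x(v)$ and $x^*(v)$. Row endpoints are half-integers and column endpoints are integers, so this is an interval system. Its total load obeys a bipartite analogue of the Diaconis--Graham inequality \cite{dg77}.

\begin{lemma}\label{lem:load}
$\Lambda\le6(\err(x)+k^*)$.
\end{lemma}

\begin{proof}
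For $t\in H$, let $L(t)=\{c: x(c)<t\}$ and $L^*(t)=\{c: x^*(c)<t\}$. Both sets have size $t-\frac12$, because the layouts are normal. Fix a row $r$, and write $a=x(r)$ and $a^*=x^*(r)$. The number of pairs in this row on which the two layouts disagree is $d_r=|L(a)\oplus L^*(a^*)|$, where $\oplus$ is symmetric difference. Comparing the sizes of the two sets gives $|a-a^*|\le d_r$.

Every integer in $[n]$ carries exactly two column endpoints. Hence $\ell(r)=2|a-a^*|\le2d_r$. Furthermore, the number of column intervals containing $a$ is
\[
 |L(a)\oplus L^*(a)|\le d_r+|L^*(a^*)\oplus L^*(a)|=d_r+|a-a^*|\le2d_r.
\]
The same bound holds for $a^*$ by symmetry. So the endpoints of $I_r$ contribute at most $4d_r$ to the column loads, and $\Lambda\le6\sum_rd_r$. Wherever the layouts disagree, one of them is wrong, which gives $\sum_rd_r\le\err(x)+k^*$.
\end{proof}

For $V\subseteq R\cup C$, let $x^V$ be the layout that agrees with $x^*$ on $V$ and with $x$ elsewhere. It need not be normal, but it does consist of a row placement and a column placement. The next lemma says that moves of disjoint sets interact only through crossings.

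\begin{lemma}\label{lem:add}
If a partition $V_1,V_2,\dots$ of $R\cup C$ has cut $\kappa$, then
\[
 \err(x)-k^*\le\kappa+\sum_i\big(\err(x)-\err(x^{V_i})\big).
\]
\end{lemma}

\begin{proof}
Compare the contribution of a pair $(r,c)$ to $\err(x)-\err(x^*)$ with its contribution to the sum. If $r$ and $c$ share a part, the two contributions are equal. Otherwise, exactly two terms of the sum are affected, one moving only $r$ and the other only $c$. The indicator of a wrong prediction is either $\ind{\text{$r$ is to the right of $c$}}$ or one minus this quantity. The two contributions therefore differ by $\pm\chi$, where
\[
 \chi=\ind{x^*(r)>x^*(c)}-\ind{x^*(r)>x(c)}-\ind{x(r)>x^*(c)}+\ind{x(r)>x(c)}.
\]
On $H$, the function $h(t)=\ind{t>x^*(c)}-\ind{t>x(c)}$ vanishes outside $I_c$ and takes a single value, $1$ or $-1$, inside $I_c$. Since $\chi=h(x^*(r))-h(x(r))$, we have $|\chi|\le1$. Moreover, $\chi\ne0$ requires $I_c$ to contain exactly one endpoint of $I_r$. Grouping the four terms by column position gives the same conclusion with $r$ and $c$ exchanged. Hence only crossing pairs in different parts create a discrepancy, and each creates at most 1.
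\end{proof}

\subsection{Completing the Proof}

Set
\[
 \delta=\frac{\eps}{48},\qquad K=K(\delta),\qquad \eta=\frac{\eps}{52K},\qquad m=\big\lceil(256/\eta)^2\big\rceil.
\]
Take the partition $V_1,V_2,\dots$ provided by Theorem~\ref{thm:decomp}, and write $S_i=V_i\cap R$ and $T_i=V_i\cap C$. Because $k^*\le\err(x)$, Lemma~\ref{lem:load} gives $\Lambda\le12\,\err(x)$. We obtain
\begin{align*}
 \err(x)-k^*&\le\delta\Lambda+\sum_i\big(\err(x)-\err(x^{V_i})\big)&&\text{(Lemma~\ref{lem:add})}\\
 &\le\delta\Lambda+\eta\sum_i\big(|S_i||T_i|+\err_{T_i}(x)\big)&&\text{(Corollary~\ref{cor:local})}\\
 &\le\delta\Lambda+\eta K\Lambda+\eta\cdot\err(x)&&\text{(area bound; the $T_i$ partition $C$)}\\
 &\le(12\delta+13\eta K)\,\err(x)\;=\;\frac\eps2\,\err(x).
\end{align*}
Thus $\err(x)\le k^*/(1-\eps/2)\le(1+\eps)k^*$, which proves Theorem~\ref{thm:main}.

\subsection{Application to Threshold Editing}

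An undirected graph is a \emph{threshold graph} if its vertices can be given real weights $p(v)$ so that distinct $u$ and $v$ are adjacent exactly when $p(u)+p(v)>0$. Such graphs can be recognized in polynomial time \cite{mp95}. In \emph{threshold editing}, we must turn a given graph $G$ into a threshold graph with the fewest edge insertions and deletions.

\begin{corollary}\label{cor:threshold}
For every fixed $\eps>0$, threshold editing has a deterministic polynomial-time $(2+\eps)$-approximation.
\end{corollary}

\begin{proof}
Assume $\eps\le1$. Let $G^*$ be an optimal threshold graph, obtained from $G$ with $e^*$ edits. Exhaustive search finds an optimum if $e^*<1/\eps^2$, so suppose that $e^*\ge1/\eps^2$. Take weights $p$ for $G^*$. After lowering them all slightly, we may assume $p(u)+p(v)\ne0$ for all $u$ and $v$, including $u=v$. The set $P^*=\{v:p(v)>0\}$ is a clique of $G^*$, and its complement is independent.

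We try every value of $k=|P^*|$ and keep the best outcome. Let $P$ consist of $k$ vertices of highest degree in $G$. Create a row $r_v$ and a column $c_v$ for each vertex $v$. For $u\ne v$, give $(r_u,c_v)$ label 1 if and only if $uv$ is an edge of $G$. Give $(r_v,c_v)$ label 1 if and only if $v\in P$.

Set $U=P^*\setminus P$, $U'=P\setminus P^*$, and $j=|U|=|U'|$. The layout that puts $r_v$ at $p(v)$ and $c_v$ at $-p(v)$ has error $2e^*+2j$. To bound $j$, let $b$ be the number of edges of $G^*$ between $U$ and $U'$. In $G^*$, the degrees in $U$ sum to at least $j(k-1)+b$, and those in $U'$ sum to at most $j(k-j)+b$. The first sum thus exceeds the second by at least $j(j-1)$. In $G$, the corresponding difference is at most zero by the choice of $P$. One edit changes the difference by at most 2, so $j(j-1)\le2e^*$. It follows that $2j\le2+2\sqrt{2e^*}\le5\eps e^*$.

Theorem~\ref{thm:main} now finds a layout $x$ with error at most $(1+\eps)(2+5\eps)e^*\le(2+12\eps)e^*$. Output the threshold graph with weights $p'(v)=x(r_v)-x(c_v)$. For $u\ne v$,
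\[
 p'(u)+p'(v)=\big(x(r_u)-x(c_v)\big)+\big(x(r_v)-x(c_u)\big).
\]
So $uv$ is edited only if $x$ errs on $(r_u,c_v)$ or on $(r_v,c_u)$, and the number of edits is at most $\err(x)$. Replacing $\eps$ by $\eps/12$ finishes the proof.
\end{proof}

\section{Conclusions}

Feedback arc set in bipartite tournaments, or equivalently bipartite chain editing, can be approximated in polynomial time to within any constant factor above 1. The proof rests on two facts. A constant-size coreset suffices to compare the ways in which rows can respond to a move of many columns. In addition, the difference between two layouts splits into moves of small total area that barely interact.

Two questions remain. One is whether the running time can be brought down to $f(\eps)\cdot N^{O(1)}$, as it can for ordinary tournaments \cite{ks07}. The other is whether threshold editing also has a PTAS. Our reduction loses a factor of 2 when it restores symmetry.

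\begin{thebibliography}{99}\small
\bibitem{abe14} N.~Ailon, R.~Begleiter, and E.~Ezra. Active learning using smooth relative regret approximations with applications. \emph{JMLR}, 15, 2014.
\bibitem{acn08} N.~Ailon, M.~Charikar, and A.~Newman. Aggregating inconsistent information: ranking and clustering. \emph{J.~ACM}, 55(5), 2008.
\bibitem{akk99} S.~Arora, D.~Karger, and M.~Karpinski. Polynomial time approximation schemes for dense instances of NP-hard problems. \emph{JCSS}, 58(1), 1999.
\bibitem{ch12} T.~M. Chan and S.~Har-Peled. Approximation algorithms for maximum independent set of pseudo-disks. \emph{Discrete Comput. Geom.}, 48(2), 2012.
\bibitem{dg77} P.~Diaconis and R.~L. Graham. Spearman's footrule as a measure of disarray. \emph{J.~Royal Statist. Soc.~B}, 39(2), 1977.
\bibitem{dgh10} M.~Dom, J.~Guo, F.~H\"uffner, R.~Niedermeier, and A.~Truss. Fixed-parameter tractability results for feedback set problems in tournaments. \emph{J.~Discrete Algorithms}, 8(1), 2010.
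\bibitem{ddls22} P.~G. Drange, M.~Dregi, D.~Lokshtanov, and B.~D. Sullivan. On the threshold of intractability. \emph{JCSS}, 124, 2022.
\bibitem{fss20} D.~Feldman, M.~Schmidt, and C.~Sohler. Turning big data into tiny data: constant-size coresets for $k$-means, PCA, and projective clustering. \emph{SIAM J.~Comput.}, 49(3), 2020.
\bibitem{fk99} A.~Frieze and R.~Kannan. Quick approximation to matrices and applications. \emph{Combinatorica}, 19(2), 1999.
\bibitem{ghm07} J.~Guo, F.~H\"uffner, and H.~Moser. Feedback arc set in bipartite tournaments is NP-complete. \emph{Inf. Process. Lett.}, 102, 2007.
\bibitem{g08} S.~Gupta. Feedback arc set problem in bipartite tournaments. \emph{Inf. Process. Lett.}, 105, 2008.
\bibitem{gmr08} V.~Guruswami, R.~Manokaran, and P.~Raghavendra. Beating the random ordering is hard: inapproximability of maximum acyclic subgraph. In \emph{FOCS}, 2008.
\bibitem{g44} L.~Guttman. A basis for scaling qualitative data. \emph{American Sociological Review}, 9(2), 1944.
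\bibitem{hm85} D.~S. Hochbaum and W.~Maass. Approximation schemes for covering and packing problems in image processing and VLSI. \emph{J.~ACM}, 32(1), 1985.
\bibitem{ks11} M.~Karpinski and W.~Schudy. Approximation schemes for the betweenness problem in tournaments and related ranking problems. In \emph{APPROX}, 2011.
\bibitem{ks07} C.~Kenyon-Mathieu and W.~Schudy. How to rank with few errors. In \emph{STOC}, 2007.
\bibitem{mp95} N.~V.~R. Mahadev and U.~N. Peled. \emph{Threshold Graphs and Related Topics}. North-Holland, 1995.
\bibitem{mt07} H.~Mannila and E.~Terzi. Nestedness and segmented nestedness. In \emph{KDD}, 2007.
\bibitem{mr10} N.~H. Mustafa and S.~Ray. Improved results on geometric hitting set problems. \emph{Discrete Comput. Geom.}, 44(4), 2010.
\bibitem{sb21} J.~Singleton and R.~Booth. Rankings for bipartite tournaments via chain editing. In \emph{AAMAS}, 2021.
\bibitem{t25} Y.~Tao. Monotone classification with relative approximations. arXiv:2506.10775, 2025.
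\bibitem{z11} A.~van Zuylen. Linear programming based approximation algorithms for feedback set problems in bipartite tournaments. \emph{Theor. Comput. Sci.}, 412(23), 2011.
\bibitem{w69} M.~J. Wichura. Inequalities with applications to the weak convergence of random processes with multi-dimensional time parameters. \emph{Ann. Math. Statist.}, 40(2), 1969.
\end{thebibliography}

\appendix
\section*{Appendix}

\section{A Maximal Inequality}\label{app}

We prove Lemma~\ref{lem:max} by symmetrization, followed by the two-parameter maximal argument of \cite{w69}. We use Doob's inequality in this form: a nonnegative submartingale $X_1,\dots,X_k$ satisfies $\E[\max_iX_i^2]\le4\,\E[X_k^2]$.

Write $g_{a,b}=\xi\cdot q_{a,b}$. Let $c_1',\dots,c_m'$ be an independent copy of the sample, and let $\sigma_1,\dots,\sigma_m$ be independent uniform signs. Define $Y(a,b)=\sum_i\sigma_i\,g_{a,b}(c_i)$. By Jensen's inequality, the exchangeability of $c_i$ and $c_i'$, and the triangle inequality in $L^2$,
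\begin{equation}\label{eq:sym}
 \frac{m^2}{|T|^2}\,\E[\dev(\xi)^2]\le\E\Big[\max_{a,b}\Big(\sum_i\sigma_i\big(g_{a,b}(c_i)-g_{a,b}(c_i')\big)\Big)^2\Big]\le4\,\E\Big[\max_{a,b}Y(a,b)^2\Big].
\end{equation}

Condition on $c_1,\dots,c_m$, and put $\omega=n+\frac12$. As $a$ increases, reveal the signs $\sigma_i$ with $x(c_i)<a$. For every $b$, the process $Y(a,b)$ is a martingale in $a$ under this common filtration. Hence $\max_b|Y(a,b)|$ is a nonnegative submartingale in $a$. Likewise, $Y(\omega,b)$ is a martingale in $b$ when the signs are revealed in order of $y(c_i)$. Two applications of Doob's inequality give
\[
 \E_\sigma\Big[\max_{a,b}Y(a,b)^2\Big]\le4\,\E_\sigma\Big[\max_bY(\omega,b)^2\Big]\le16\,\E_\sigma\big[Y(\omega,\omega)^2\big]=16\sum_{i=1}^m\xi(c_i)^2.
\]
The last expression has expectation $\frac{16m}{|T|}\sum_{c\in T}\xi(c)^2$ over the sample. Substituting this into \eqref{eq:sym} proves the lemma.

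\end{document}
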